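# Sharp Curvature and Reach of Tucker Manifolds With Shared Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank tensor models are often trained by optimization on a manifold of tensors of fixed rank. Peshekhonov, Arzhantsev and Rakhuba proved that the manifold structure survives when several Tucker factors are forced to coincide (SF-Tucker). Their theorem does not say how strongly the manifold bends, or how far from it best approximations remain unique. In this paper, we determine both quantities up to absolute constants. Let $\tau$ be the smallest positive singular value of the normalized unfoldings at a point. The curvature there lies between $1/(\sqrt2\,\tau)$ and $\sqrt2/\tau$, and the local reach lies between $\tau/\sqrt3$ and $\sqrt2\,\tau$. This holds for all orders, nonredundant ranks and sharing patterns. The upper bound on the curvature and the lower bound on the reach have optimal constants. The manifold theorem and the curvature bound extend to tree formats with shared factors. Even for ordinary Tucker tensors and tensor trains, they remove the growth with the order found in earlier estimates. As applications, we obtain a certificate of global optimality and a refined error bound for SF-HOSVD.

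## 1 INTRODUCTION

The Tucker decomposition stores a tensor as a small core and one factor for each mode. When several modes index the same objects, as the two entity modes of a knowledge graph do, one factor can serve them all. Peshekhonov et al. (2024, Theorem 4.1) proved that such SF-Tucker tensors of fixed rank form a smooth embedded submanifold and computed its dimension. This makes Riemannian optimization available for the format.

A Riemannian method replaces the manifold by a tangent space, takes a step, and returns to the manifold. To analyze it, one needs to know on what scale these operations are accurate. The usual tools are the estimates

$$\operatorname{dist}(Y,T_X)\le \frac{C_1}{\tau}\|X-Y\|^2,\qquad \|\pi_X-\pi_Y\|_2\le\frac{C_2}{\tau}\|X-Y\|. \tag{1}$$

Here $T_X$ is the tangent space at $X$, $\pi_X$ is the orthogonal projector onto it, and $\tau$ is the smallest positive singular value of the unfoldings. To our knowledge, no such estimates are available with shared factors. Without sharing, the known constants for general ranks grow with the order $d$ of the tensor.

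We show that this growth is unnecessary. The paper contributes the following.

- We extend the manifold theorem to any number of shared factors, placed at leaves or inner nodes of a dimension tree. We prove (1) in this setting with $C_1=1/\sqrt2$ and $C_2=4$, without assuming that $X$ and $Y$ are close (Sections 3 and 4).
- For Tucker tensors with any sharing pattern, we prove that every tensor within distance $\tau/\sqrt3$ of $X$ has a unique best approximation. We also show that $\tau$ is the correct scale at every point (Section 4).
- We derive a certificate of global optimality and an a posteriori bound for SF-HOSVD (Section 5).
- We show that the constants $1/\sqrt2$ and $1/\sqrt3$ cannot be improved (Section 6).

## 2 RELATED WORK

**Fixed-Rank Manifolds.** Without sharing, the manifold structure is known for the Tucker format (Koch and Lubich, 2010), the tensor-train (TT) format (Holtz et al., 2012) and the hierarchical Tucker (HT) format (Uschmajew and Vandereycken, 2013). Molozhavenko and Rakhuba (2025) extended the SF-Tucker theorem to cores in the TT format (SF-ETT). Both shared-factor theorems allow one shared factor and give no curvature bound.

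**Curvature Estimates.** Local bounds of type (1) come from dynamical low-rank approximation (Koch and Lubich, 2010; Lubich et al., 2013). Luo and Zhang (2023) use a Tucker bound with $C_1$ of order $d$. Budzinskiy and Zamarashkin (2021) give TT bounds involving the sum of the reciprocal smallest singular values of the $d-1$ unfoldings. The closest work is that of Bachmayr et al. (2023), whose global estimates have $C_1$ of order $\sqrt d$ and $C_2$ of order $d$. Our proof starts from the successive orthogonal projections used to analyze the higher-order SVD (De Lathauwer et al., 2000; Vannieuwenhoven et al., 2012).

**Reach And Best Approximation.** The reach, and its relation to the first inequality in (1), are due to Federer (1959). For matrices it can be read off from the SVD, and the curvature was computed by Feppon and Lermusiaux (2018). Kuriki and Takemura (2001) found the critical angle $\theta$ of unit rank-one tensors of order $d$, given by $\sin^2\theta=d/(3d-2)$. Their constant reappears in our theorem for arbitrary ranks, and our extremal example is built on the rank-one case. Symmetric and partially symmetric rank-one tensors are studied by Cazzaniga et al. (2023) and Breiding and Eggleston (2023). Finally, Fahrbach and Ghadiri (2025) proved that the approximation factor $\sqrt d$ of the higher-order SVD is tight in the worst case.

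## 3 FORMATS WITH SHARED FACTORS

### 3.1 Formats And Notation

We work in $\mathbb R^{n_1\times\dots\times n_d}$ with the Frobenius inner product and norm $\|\cdot\|$. The operator norm is $\|\cdot\|_2$, and $\sigma_j$ denotes the $j$-th largest singular value. For $t\subseteq\{1,\dots,d\}$, the unfolding $X_{(t)}$ has its rows indexed by the modes in $t$.

A *format* is a family of $m\ge1$ nonempty subsets of $\{1,\dots,d\}$, called *nodes*, any two of which are disjoint or nested. The nodes are partitioned into *classes* $\mathcal C_1,\dots,\mathcal C_p$, and nodes in one class share a factor. Two nodes $s,t$ in one class must have the same structure. This means that $|s|=|t|$, and that the increasing bijection $s\to t$ preserves mode sizes and carries the nodes inside $s$ onto the nodes inside $t$ without changing their classes.

We number the classes in nondecreasing order of node size and put $q_a=|\mathcal C_a|$. The spaces $\bigotimes_{i\in t}\mathbb R^{n_i}$, $t\in\mathcal C_a$, are identified with one space $H_a$. A format is *flat* if all its nodes are singletons.

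The SF-Tucker format is flat with $m=d$. Its last $d_s$ modes form one class, and each other mode is a class by itself. A flat format may also have several shared factors, or leave modes unconstrained. The TT format has the $m=d-1$ nodes $\{1,\dots,j\}$, $j<d$. The HT format uses the non-root nodes of a dimension tree. SF-ETT combines the SF-Tucker and TT nodes, after prepending a mode of size one if the first mode is shared.

### 3.2 Ranks And Singular Values

For $\mathcal C_a=\{t_1,\dots,t_{q_a}\}$, define the *normalized unfolding*

$$X_{[a]}=q_a^{-1/2}\big(X_{(t_1)}\mid\dots\mid X_{(t_{q_a})}\big).$$

For positive integers $\mathbf r=(r_1,\dots,r_p)$, set

$$\mathcal M_{\mathbf r}=\{X:\operatorname{rank}X_{[a]}=r_a\ \forall a\},\qquad \mathcal M_{\le\mathbf r}=\{X:\operatorname{rank}X_{[a]}\le r_a\ \forall a\}.$$

We assume that $\mathcal M_{\mathbf r}$ is nonempty. For SF-Tucker, it is the set of tensors of fixed shared-factor rank (Peshekhonov et al., 2024, Theorem 3.1). For any tensor $X$, put

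$$\tau_a(X)=\sigma_{r_a}(X_{[a]}),\qquad \tau(X)=\min_a\tau_a(X).$$

The map $X\mapsto X_{[a]}$ is an isometry. By Weyl's inequality, $\tau_a$ and $\tau$ are therefore $1$-Lipschitz.

### 3.3 Successive Projections

For an operator $B$ on $H_a$ and $t\in\mathcal C_a$, let $B_t$ denote $B$ acting on the modes in $t$. Write

$$B^\otimes=\prod_{t\in\mathcal C_a}B_t,\qquad B^\oplus=\sum_{t\in\mathcal C_a}B_t.$$

Fix $X\in\mathcal M_{\le\mathbf r}$. Let $U_a$ be the column space of $X_{[a]}$ and $P_a$ the orthogonal projector onto it. We abbreviate $(P_a)_t$ to $P_t$ and put

$$\Pi_0=I,\qquad \Pi_a=P_a^\otimes\cdots P_1^\otimes .$$

For $t\in\mathcal C_a$, let $W_a\subseteq H_a$ consist of the vectors fixed by $P_s$ for all nodes $s\subsetneq t$. This space does not depend on $t$. In a flat format $W_a=H_a$. Let $\mathcal A_a$ be the space of operators on $H_a$ that vanish on $U_a^\perp$ and map $U_a$ into $W_a\cap U_a^\perp$.

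**Lemma 3.1.** *We have $U_a\subseteq W_a$, and all the $P_t$ commute. Moreover:*

1. *Suppose the ranges of $B$ and $B^T$ lie in $W_a$. Then $B_t$ commutes with $\Pi_{a-1}$ for $t\in\mathcal C_a$, and $(I+B)^\otimes$ maps $\mathcal M_{\le\mathbf r}\cap\operatorname{range}\Pi_{a-1}$ into itself.*
2. *If $X\in\mathcal M_{\mathbf r}$, $Y\in\mathcal M_{\le\mathbf r}$ and $\tau_a(\Pi_aY)>0$, then $\Pi_{a-1}Y=(I+A)^\otimes\Pi_aY$ for some $A\in\mathcal A_a$.*

*Proof.* See Appx. A.1. □

Thus the $\Pi_a$ are orthogonal projectors with decreasing ranges. We call $W=\operatorname{range}\Pi_p$ the *core space*. For $X\in\mathcal M_{\mathbf r}$, its dimension $w$ is the product of the ranks of the maximal nodes and the sizes of the modes they do not cover. The dimension $w_a$ of $W_a$ is obtained in the same way from the nodes strictly inside $t\in\mathcal C_a$.

## 4 GEOMETRY OF THE FIXED RANK MANIFOLD

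Let $\mathrm{II}$ denote the second fundamental form. The *curvature* $\kappa(X)$ is the maximum of $\|\mathrm{II}(\xi,\xi)\|$ over unit tangent vectors $\xi$ at $X$. Since $\mathrm{II}$ is symmetric, this is also the maximum of $\|\mathrm{II}(\xi,\eta)\|$ over pairs of unit tangent vectors. The *local reach* $\operatorname{rch}(X)$ is the supremum of the $R$ such that every $Z$ with $\|Z-X\|<R$ has a unique nearest point in $\mathcal M_{\le\mathbf r}$. Put

$$\rho=\rho_m=\sqrt{\frac{m+1}{2m}}>\frac1{\sqrt2},\qquad \gamma=\gamma_m=\frac{\rho}{\sqrt{1+\rho^2}}=\sqrt{\frac{m+1}{3m+1}}>\frac1{\sqrt3}.$$

A flat format is *reduced* if $r_a<\dim H_a$ for all $a$, and $r_a<w/r_a$ whenever $q_a=1$. A class that violates this condition imposes a vacuous or implied rank bound. Such classes can be deleted one at a time without changing $\mathcal M_{\le\mathbf r}$.

**Theorem 4.1.** *For every format and every $X\in\mathcal M_{\mathbf r}$, the following hold.*

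*(a) The set $\mathcal M_{\mathbf r}$ is a real-analytic embedded submanifold of dimension $w+\sum_a r_a(w_a-r_a)$.*

*(b) For all $Y\in\mathcal M_{\le\mathbf r}$,*

$$\operatorname{dist}(Y,T_X)\le\frac{\|Y-X\|^2}{2\rho\,\tau(X)}.$$

*In particular, $\kappa(X)\le 1/(\rho\,\tau(X))<\sqrt2/\tau(X)$.*

*(c) If the format is flat, then*

$$\operatorname{rch}(X)\ge\gamma\,\tau(X)>\tau(X)/\sqrt3 .$$

*For a general format, $\operatorname{rch}(X)\ge\frac{\gamma}{1+\gamma}\tau(X)>\tau(X)/3$. On the open balls of these radii, the nearest point lies in $\mathcal M_{\mathbf r}$ and depends analytically on the tensor.*

*(d) If the format is flat and reduced, then $\kappa(X)\ge 1/(\sqrt2\,\tau(X))$ and $\operatorname{rch}(X)\le\sqrt2\,\tau(X)$.*

*Proof.* See Appx. A.2 for (a), Appx. B.1 for (b), Appx. C.1 and C.2 for (c), and Appx. D.1 for (d). □

For SF-Tucker, part (a) recovers the theorem of Peshekhonov et al. (2024), including the dimension formula.

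### 4.1 Tangent Spaces

The proof of (a) gives the orthogonal decomposition

$$T_X=W\oplus T_1\oplus\dots\oplus T_p,\qquad T_a=\{A^\oplus X:A\in\mathcal A_a\}\subseteq\operatorname{range}(\Pi_{a-1}-\Pi_a). \tag{2}$$

If $A,B\in\mathcal A_a$ and $G,G'$ are fixed by $P_a^\otimes$, then $A_sG\perp B_tG'$ for $s\ne t$. Hence

$$\langle A^\oplus G,B^\oplus G'\rangle=q_a\langle AG_{[a]},BG'_{[a]}\rangle . \tag{3}$$

**Remark 4.1.** Some applications need $\tau(Y)$ in place of $\tau(X)$ in (b). Since $\tau(Y)\le\tau(X)+\|Y-X\|$ and $\operatorname{dist}(Y,T_X)\le\|Y-X\|$, that version holds with $C_1=1+1/\sqrt2$.

### 4.2 Variation Of The Tangent Projection

**Proposition 4.1.** *For every format and all $X,Y\in\mathcal M_{\mathbf r}$,*

$$\|\pi_X-\pi_Y\|_2\le 4\|X-Y\|/\tau(X).$$

*Proof.* See Appx. B.2. □

### 4.3 Retraction By Best Approximation

By (c), mapping $X+\xi$ to its best SF-Tucker approximation is well defined and analytic for all steps $\|\xi\|\le\tau(X)/\sqrt3$. Uniqueness can also be tested without reference to a base point.

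**Proposition 4.2.** *In any format, suppose $\operatorname{dist}(Z,\mathcal M_{\le\mathbf r})<\gamma\,\tau(Z)$. Then $Z$ has a unique nearest point in $\mathcal M_{\le\mathbf r}$. This point lies in $\mathcal M_{\mathbf r}$ and depends analytically on $Z$.*

*Proof.* See Appx. C.1. □

## 5 CONSEQUENCES FOR OPTIMIZATION

### 5.1 A Certificate Of Global Optimality

Because (b) holds for every $Y$, information at a single iterate can bound the global optimality gap.

**Corollary 5.1.** *Let $f$ be differentiable and $\mu$-strongly convex on the ambient space. For $X\in\mathcal M_{\mathbf r}$, let $G=\pi_X\nabla f(X)$ be the Riemannian gradient. If*

$$\mu'=\mu-\frac{\|\nabla f(X)-G\|}{\rho\,\tau(X)}>0,$$

*then $f(X)-\min_{\mathcal M_{\le\mathbf r}}f\le\|G\|^2/(2\mu')$. If also $G=0$, then $X$ is the unique global minimizer on $\mathcal M_{\le\mathbf r}$.*

*Proof.* For $Y\in\mathcal M_{\le\mathbf r}$, strong convexity and (b) give

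$$f(Y)-f(X)\ge-\|G\|\,\|Y-X\|+\tfrac{\mu'}2\|Y-X\|^2 .$$

Both claims follow. □

### 5.2 Accuracy Of SF-HOSVD

In a flat format, SF-HOSVD projects each mode of class $a$ onto the leading $r_a$ left singular vectors of $Z_{[a]}$. Its error is at most $\sqrt d$ times the optimum (Peshekhonov et al., 2024, Theorem 3.2). The next bound is computable from the output, and its factor tends to one as the error becomes small relative to $\tau$.

**Corollary 5.2.** *Let $X\in\mathcal M_{\mathbf r}$ be the SF-HOSVD approximation of $Z$, and suppose $\theta=\|Z-X\|/\tau(X)\le1/3$. Then*

$$\big(1-m\theta^2/2\big)\,\|Z-X\|^2\le\operatorname{dist}(Z,\mathcal M_{\le\mathbf r})^2 .$$

*Proof.* Put $D=Z-X$, so that $D\perp W$. Let $A\in\mathcal A_a$. Since $U_a$ is invariant under $Z_{[a]}Z_{[a]}^T$, we have $\langle Z,A^\oplus Z\rangle=0$. Also $A_t^TX=0$. Therefore

$$|\langle D,A^\oplus X\rangle|=|\langle D,A^\oplus D\rangle|\le\|A\|_2\sum_{t\in\mathcal C_a}\|P_tD\|\,\|(I-P_t)D\|\le\tfrac{q_a}2\|A\|_2\|D\|^2 .$$

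By (3), $\|A^\oplus X\|\ge\sqrt{q_a}\,\tau(X)\|A\|_2$. Summing over the classes gives $\|\pi_XD\|^2\le m\theta^2\|D\|^2/4$. Now apply Corollary 5.1 to $f=\frac12\|Z-\cdot\|^2$, for which $\mu'\ge1-\sqrt2/3>1/2$. □

## 6 EXTREMAL EXAMPLES

### 6.1 Diagonal Tensors

**Proposition 6.1.** *Let $d\ge2$, let all ranks equal $r$, and let all $n_i>r$. Consider the TT format, or a flat format with at most one unconstrained mode and any sharing pattern. Then $X=\sum_{j=1}^re_j^{\otimes d}$ satisfies*

$$\tau(X)=1,\qquad\kappa(X)\ge1/\rho_{d-1},\qquad\operatorname{rch}(X)\le\gamma_{d-1}.$$

*Proof.* See Appx. D.2. □

For tensor trains, (b) thus has the exact constant for every order and every $r$. For flat formats with one unconstrained mode, both $\rho_m$ and $\gamma_m$ are exact for every $m$, every $r$ and every sharing pattern. If all $d$ modes are constrained, the best uniform constants lie between the values for $m=d$ and $m=d-1$. Letting $d\to\infty$ shows that $\sqrt2$ in (b) and $1/\sqrt3$ in (c) are optimal already for SF-Tucker.

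### 6.2 The Effect Of Sharing

The factor $q_a^{-1/2}$ in $X_{[a]}$ reflects a real cost of sharing. Take $X=e_1\otimes\dots\otimes e_d$ with all modes shared and $r=d<n$. Then $\tau(X)=1/\sqrt d$, so $\kappa(X)\ge\sqrt{d/2}$ by (d).

On the other hand, an orthogonal projector $P$ of rank $d-1$ satisfies $\prod_i\|Pe_i\|^2\le(1-1/d)^d<1/2$ by the AM–GM inequality. Hence $X$ is at distance more than $1/\sqrt2$ from all tensors of lower rank. With sharing, the distance to lower rank therefore cannot replace $\tau$ in a bound that is independent of the order.

## 7 CONCLUSION

One normalized singular value determines the curvature and the local reach of a reduced SF-Tucker manifold up to absolute constants. The curvature bound holds with the same constant on all dimension trees with shared factors. It yields guarantees of uniqueness and global optimality whose constants do not deteriorate with the order.

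## 8 LIMITATIONS

The optimal reach constant and the converse bounds in (d) are proved only for flat formats. When all modes are constrained, a gap between $m=d$ and $m=d-1$ remains for each fixed $d$. We do not claim that the constants in (d) or in Proposition 4.1 are optimal. Corollary 5.2 does not change the worst-case factor of SF-HOSVD.

## A Manifold structure

### A.1 Successive projections (Proof of Lemma 3.1)

Let $b\le a$ and let $B$ act on $H_b$. Every node of $\mathcal C_b$ is contained in, or disjoint from, a given $t\in\mathcal C_a$. The nodes contained in $t$ occupy the same positions for all $t\in\mathcal C_a$. Hence there are matrices $K,L$ with

$$(B^\otimes Y)_{[a]}=KY_{[a]}L, \tag{4}$$

and $K=B$ if $b=a$. In particular, $B^\otimes$ does not increase the rank of any class $a\ge b$.

Since $P_sX=X$ for all nodes $s$, we have $U_a\subseteq W_a$. Let $B$ be as in part 1, let $t\in\mathcal C_a$, and let $s$ belong to an earlier class. Either $s\cap t=\emptyset$, or $s\subsetneq t$ and $P_sB_t=B_t=B_tP_s$. In both cases $B_t$ commutes with $P_s$. Taking $B=P_a$ shows that all the $P_t$ commute.

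It also follows that $(I+B)^\otimes$ preserves $\operatorname{range}\Pi_{a-1}$. Every tensor in this range satisfies the rank bounds of the classes before $a$. The remaining rank bounds are preserved by (4). This proves part 1.

For part 2, let $V$ be the column space of $(\Pi_{a-1}Y)_{[a]}$. Then $V\subseteq W_a$, and $\dim V\le r_a$ by (4). The column space of $(\Pi_aY)_{[a]}$ lies in $P_aV$ and has dimension at least $r_a$. So $P_a:V\to U_a$ is bijective, with inverse $u\mapsto u+Au$ for some $A\in\mathcal A_a$. The operator $(I+A)P_a$ is the identity on $V$. Hence $(I+A)^\otimes P_a^\otimes$ fixes $\Pi_{a-1}Y$, which is the claim. □

### A.2 An analytic chart (Proof of Theorem 4.1(a))

On $W\times\mathcal A_1\times\dots\times\mathcal A_p$ define

$$\Phi(G,A_1,\dots,A_p)=(I+A_1)^\otimes\cdots(I+A_p)^\otimes G .$$

By part 1 of Lemma 3.1 and downward induction, $(I+A_{a+1})^\otimes\cdots(I+A_p)^\otimes G$ lies in $\mathcal M_{\le\mathbf r}\cap\operatorname{range}\Pi_a$. Since $P_b(I+A_b)=P_b$ for all $b$, this tensor equals $\Pi_a\Phi$. In particular, $\Phi$ takes values in $\mathcal M_{\le\mathbf r}$.

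For an arbitrary tensor $Y$ near $X$, put $M_a=(\Pi_{a-1}Y)_{[a]}(\Pi_{a-1}Y)_{[a]}^T$. The operator $P_aM_aP_a$ is invertible on $U_a$. With $^+$ denoting the pseudoinverse,

$$A_a(Y)=(I-P_a)M_aP_a(P_aM_aP_a)^+\in\mathcal A_a$$

is therefore analytic in $Y$. If the columns of $(\Pi_{a-1}Y)_{[a]}$ lie in $(I+A)U_a$ for some $A\in\mathcal A_a$, then $(I-P_a)M_a=AP_aM_a$, and so $A_a(Y)=A$.

Consequently $\Psi(Y)=(\Pi_pY,A_1(Y),\dots,A_p(Y))$ satisfies $\Psi\circ\Phi=\mathrm{id}$ near $(X,0,\dots,0)$. By part 2 of Lemma 3.1, also $\Phi(\Psi(Y))=Y$ for $Y\in\mathcal M_{\le\mathbf r}$ near $X$. Thus $\Phi$ is locally an analytic embedding onto a neighborhood of $X$ in $\mathcal M_{\le\mathbf r}$. Near $X$ this set equals $\mathcal M_{\mathbf r}$, because $\tau>0$ there.

The dimension formula follows from $\dim\mathcal A_a=r_a(w_a-r_a)$. The differential of $\Phi$ is $(G,A_1,\dots,A_p)\mapsto G+\sum_aA_a^\oplus X$. For $A\in\mathcal A_a$ and $t\in\mathcal C_a$, the tensor $A_tX$ is fixed by $\Pi_{a-1}$ and annihilated by $P_t$. This gives (2). □

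## B Curvature estimates

### B.1 Distance to the tangent space (Proof of Theorem 4.1(b))

Fix $X\in\mathcal M_{\mathbf r}$ and $Y\in\mathcal M_{\le\mathbf r}$. Write $\tau_a=\tau_a(X)$ and $E=\|Y-X\|$, and put

$$Y^a=\Pi_aY,\qquad\Delta_a=Y^{a-1}-Y^a,\qquad\delta_a=\|\Delta_a\|,\qquad s_a=\tau_a(Y^a),$$

$$S_a=\sum_{b\le a}\delta_b^2,\qquad S=S_p,\qquad c_a=\frac{q_a-1}{2q_a},\qquad\hat S_a=S_a-c_a\delta_a^2 .$$

By orthogonality, $\|Y^a-X\|^2=E^2-S_a$. Let $\psi_a\in[0,\pi/2]$ be the angle between $\Delta_a$ and $T_a$, with $\psi_a=0$ if $\delta_a=0$. Put $R_a=\delta_a\sin\psi_a$. By (2),

$$\operatorname{dist}(Y,T_X)^2=\sum_aR_a^2 .$$

The sequence $\hat S_a$ is nondecreasing. Since $\sum_aq_a=m$, the Cauchy–Schwarz inequality gives

$$\sum_a\delta_a^2\hat S_a=\frac{S^2}2+\sum_a\frac{\delta_a^4}{2q_a}\ge\frac{S^2}2+\frac{S^2}{2m}=\rho^2S^2 . \tag{5}$$

The next lemma treats all nodes of one class together.

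**Lemma B.1.** *For every $a$,*

$$s_a^2+\tau_a^2-\|Y^a-X\|^2\le2\tau_a\sqrt{s_a^2+c_a\delta_a^2}\,\cos\psi_a .$$

*Proof.* We drop the subscript $a$ from scalars. If $\delta=0$ or $s=0$, the claim follows from $|s-\tau|\le\|Y^a-X\|$. Otherwise, Lemma 3.1 gives $A\in\mathcal A_a$ with

$$\Delta_a=\sum_{\emptyset\ne J\subseteq\mathcal C_a}A_JY^a,\qquad A_J=\prod_{t\in J}A_t .$$

The term indexed by $J$ is annihilated by $P_t$ for $t\in J$ and fixed by $P_t$ for $t\in\mathcal C_a\setminus J$. So the terms are orthogonal.

*The terms of degree one.* Put $L_k=\sum_{|J|=k}\|A_JY^a\|^2$ and $\alpha=\|A\|_2^2$. Adding one node to $J$ in all possible ways gives $(k+1)L_{k+1}\le(q-k)\alpha L_k$. Hence $L_{k+1}\le cq\alpha L_k$ for $k\ge1$. Summing over $k$ yields $\delta^2-L_1\le cq\alpha\delta^2$. Also $L_1=q\|AY^a_{[a]}\|^2\ge q\alpha s^2$. Together these give

$$\delta^2s^2\le L_1(s^2+c\delta^2). \tag{6}$$

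*Their angle with $T_a$.* The matrices $F=X_{[a]}$ and $G=Y^a_{[a]}$ both have column space $U_a$, of dimension $r$. Let $Q_F,Q_G$ be the orthogonal projectors onto their row spaces. Let $\omega_1\le\dots\le\omega_r$ be the principal angles between these row spaces, so that $\sigma_j(Q_FQ_G)=\cos\omega_j$.

Take $B=AGF^+\in\mathcal A_a$ and $\xi=B^\oplus X\in T_a$. Then $BF=AGQ_F$. The terms of $\Delta_a$ with $|J|\ge2$ are orthogonal to $\xi$, so (3) gives

$$\langle\Delta_a,\xi\rangle=\|\xi\|^2=q\|AGQ_F\|^2\ge L_1\cos^2\omega_r .$$

Thus $\delta\cos\psi\ge\sqrt{L_1}\cos\omega_r$. By (6),

$$\sqrt{s^2+c\delta^2}\,\cos\psi\ge s\cos\omega_r . \tag{7}$$

*The largest principal angle.* We use the inequality $\operatorname{tr}(K_1K_2K_3)\le\sum_j\sigma_j(K_1)\sigma_j(K_2)\sigma_j(K_3)$, a standard consequence of the singular value inequalities for products (Horn and Johnson, 1991, Section 3.3). Applied to $\langle F,G\rangle=\operatorname{tr}(F\cdot Q_FQ_G\cdot G^T)$, it gives

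$$\|F-G\|^2\ge\sum_{j=1}^r\big(\sigma_j(F)^2+\sigma_j(G)^2-2\sigma_j(F)\sigma_j(G)\cos\omega_j\big).$$

Every summand is nonnegative. Keeping the last one gives $\|Y^a-X\|^2\ge\tau^2+s^2-2\tau s\cos\omega_r$. The lemma now follows from (7). □

For $\beta\ge0$, expand $\big(\cos\psi_a-\beta\sqrt{s_a^2+c_a\delta_a^2}\big)^2\ge0$ and apply the lemma. This gives

$$\sin^2\psi_a\le1-\frac\beta{\tau_a}\big(s_a^2+\tau_a^2-E^2+S_a\big)+\beta^2\big(s_a^2+c_a\delta_a^2\big). \tag{8}$$

The choice $\beta=1/\tau_a$ yields

$$\tau_a^2\sin^2\psi_a\le E^2-\hat S_a . \tag{9}$$

Multiplying by $\delta_a^2$, summing and using (5), we obtain

$$\sum_a\tau_a^2R_a^2\le E^2S-\rho^2S^2\le\frac{E^4}{4\rho^2}. \tag{10}$$

This proves the distance bound. A smooth curve $X(h)$ in $\mathcal M_{\mathbf r}$ with $X(0)=X$ and unit velocity $\xi$ satisfies $\operatorname{dist}(X(h),T_X)=\frac{h^2}2\|\mathrm{II}(\xi,\xi)\|+O(h^3)$. The curvature bound follows as $h\to0$. □

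### B.2 Tangent projectors (Proof of Proposition 4.1)

Put $\varepsilon=\|X-Y\|$ and $\tau=\tau(X)$. Since $\|\pi_X-\pi_Y\|_2\le1$, we may assume $\varepsilon\le\tau/4$.

For $h\in[0,1]$, let $Z_h=X+h(Y-X)$. Its distance to $\mathcal M_{\le\mathbf r}$ is at most $\min(h,1-h)\varepsilon\le\tau/8$, while $\tau(Z_h)\ge3\tau/4$. By Proposition 4.2, proved independently below, the nearest points $X_h$ form an analytic curve in $\mathcal M_{\mathbf r}$ from $X$ to $Y$. We have $\|X_h-X\|\le\varepsilon$, so $\tau(X_h)\ge3\tau/4$ and $\kappa(X_h)\le2/\tau$.

The derivative $\dot\pi$ of $\pi_{X_h}$ is symmetric and exchanges the tangent and normal spaces. It sends a tangent vector $\xi$ to $\mathrm{II}(\dot X_h,\xi)$. Hence $\|\dot\pi\|_2\le2\|\dot X_h\|/\tau$. Differentiating $\pi_{X_h}(Z_h-X_h)=0$ gives

$$\dot X_h=\pi_{X_h}(Y-X)+\dot\pi(Z_h-X_h).$$

So $\|\dot X_h\|\le\varepsilon+\|\dot X_h\|/4$, and therefore $\|\dot\pi\|_2\le8\varepsilon/(3\tau)$. Integrating over $h$ finishes the proof. □

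## C Uniqueness of best approximations

We first record a criterion. Let $X\in\mathcal M_{\mathbf r}$, $N\perp T_X$ and $Z=X+N$. Put

$$\nu=\|N\|,\qquad\nu_a=\|(\Pi_{a-1}-\Pi_a)N\|.$$

By (2), $\sum_a\nu_a^2=\nu^2$ and $(\Pi_{a-1}-\Pi_a)N\perp T_a$. So, for every $Y\in\mathcal M_{\le\mathbf r}$,

$$|\langle N,Y-X\rangle|\le\sum_a\nu_aR_a . \tag{11}$$

Suppose that

$$\sum_a\nu_a^2/\tau_a(X)^2<\rho^2 . \tag{12}$$

Then (10), (11) and Cauchy–Schwarz give $\|Z-Y\|^2\ge\nu^2+c\|Y-X\|^2$ for all $Y\in\mathcal M_{\le\mathbf r}$, with a constant $c>0$. Thus $X$ is the unique nearest point of $Z$, and it is a nondegenerate critical point of the squared distance.

As $Z'\to Z$, all nearest points of $Z'$ tend to $X$. By the analytic implicit function theorem, the nearest point is then unique and analytic on a neighborhood of $Z$.

### C.1 General formats (Proof of Proposition 4.2)

Let $X$ be any nearest point of $Z$ in the closed set $\mathcal M_{\le\mathbf r}$. Put $N=Z-X$ and $\nu=\|N\|$. We claim that

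$$\tau_a(Z)^2\le\tau_a(X)^2+\nu^2 .$$

If $\tau_a(X)=0$, this is Weyl's inequality. Otherwise, let $\sigma uv^T$ be the $r_a$-th term of an SVD of $X_{[a]}$. By Lemma 3.1, the curve $h\mapsto(I+huu^T)^\otimes X$ stays in $\mathcal M_{\le\mathbf r}$. Optimality at $h=0$ gives $\langle N_{[a]},\sigma uv^T\rangle=0$. So $Z_{[a]}$ differs from a matrix of rank $r_a-1$ by $\sigma uv^T+N_{[a]}$, whose squared norm is $\sigma^2+\nu^2$. This proves the claim.

The hypothesis now gives $\nu^2<\gamma^2(\tau(X)^2+\nu^2)$, that is, $\nu<\rho\,\tau(X)$. Hence $X\in\mathcal M_{\mathbf r}$, the residual $N$ is normal, and (12) holds. □

Now let $X\in\mathcal M_{\mathbf r}$ be arbitrary. If $\varepsilon=\|Z-X\|<\gamma\tau(X)/(1+\gamma)$, then $\varepsilon<\gamma(\tau(X)-\varepsilon)\le\gamma\tau(Z)$. This proves Theorem 4.1(c) for general formats.

### C.2 Flat formats (Proof of Theorem 4.1(c))

To match the notation of Appx. B.1, we call the center of the ball $Y\in\mathcal M_{\mathbf r}$ and reserve $X$ for a nearest point. By scaling, assume $\tau(Y)=1$. Let $\mathcal B$ be the open ball of radius $\gamma$ about $Y$. Let $Z\in\mathcal B$, let $X$ be any nearest point of $Z$, and put $N=Z-X$ and $\nu=\|N\|$.

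**Step 1: $X$ has full rank.** Let $\Pi$ be the projector onto the core space of $Y$. Since $\Pi Z\in\mathcal M_{\le\mathbf r}$, we have $\nu\le\|(I-\Pi)(Z-Y)\|$. In a flat format, $(\Pi Z)_{[a]}$ arises from $Z_{[a]}$ by left and right multiplication with orthogonal projectors. Hence $\tau_a(Z)\ge\tau_a(\Pi Z)\ge1-\|\Pi(Z-Y)\|$. As $\gamma\le1/\sqrt2$,

$$\tau_a(X)\ge\tau_a(Z)-\nu\ge1-\sqrt2\,\|Z-Y\|>0 .$$

So $X\in\mathcal M_{\mathbf r}$ and $N\perp T_X$.

**Step 2: a sharper angle bound.** Use the notation of Appx. B.1 for the pair $X,Y$, and put

$$t_a=\min(1,\tau_a),\qquad\varphi_a=\frac{E^2-(1-t_a)^2}{t_a}.$$

Weyl's inequality gives $E\ge1-t_a\ge0$. We claim that

$$\sin^2\psi_a\le\varphi_a-\hat S_a . \tag{13}$$

If $\tau_a\ge1$, this follows from (9). Suppose $\tau_a<1$. Multiplying a matrix on one side by an orthogonal projector lowers each squared singular value by at most the squared Frobenius norm of the part removed. This is Weyl's inequality for the Gram matrix. Applying it on both sides of $Y_{[a]}$ gives

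$$s_a^2\ge\tau_a(Y)^2-S_a\ge1-S_a .$$

In (8) with $\beta=1$, the coefficient of $s_a^2$ is negative. Replacing $s_a^2$ by $1-S_a$ gives (13).

**Step 3: ordering the classes.** In a flat format every numbering of the classes is allowed, and $t_a,\varphi_a$ do not depend on it. Call a numbering *sorted* if $\varphi_1\ge\dots\ge\varphi_p$. We show that, for a sorted numbering and $\nu>0$, the weights $\lambda_a=\nu_a^2/\nu^2$ satisfy

$$2\langle N,Y-X\rangle\le\frac\nu\rho\sum_a\lambda_a\varphi_a . \tag{14}$$

If $S=0$, the left side vanishes by (11). Otherwise, (13) and (5) give $\varphi_a\ge\varphi_p\ge\hat S_p\ge\rho^2S$. For $\eta>0$, put $b_a=\varphi_a-\rho^2S+\eta>0$. By (13),

$$\sum_a\frac{R_a^2}{b_a}\le S+\sum_a\delta_a^2\,\frac{\rho^2S-\hat S_a}{b_a}.$$

The sequence $1/b_a$ is positive and nondecreasing. The sequence $\rho^2S-\hat S_a$ is nonincreasing, and by (5) its sum with weights $\delta_a^2$ is nonpositive. By Chebyshev's sum inequality, the last sum in the display is nonpositive.

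Apply Cauchy–Schwarz to (11) and let $\eta\to0$. With $\Lambda=\sum_a\lambda_a\varphi_a\ge0$, this gives

$$\langle N,Y-X\rangle^2\le\nu^2S(\Lambda-\rho^2S)\le\frac{\nu^2\Lambda^2}{4\rho^2},$$

which proves (14).

**Step 4: the critical value does not occur.** We show that no probability vector $\lambda$ satisfies both (14) and

$$\nu^2\sum_a\lambda_a/t_a^2=\rho^2 . \tag{15}$$

Suppose one does. Write $\mathbb E$ for averaging over $a$ with weights $\lambda_a$, and put

$$\ell=\nu/\rho,\qquad v_a=\ell/t_a,\qquad h_a=(v_a+1/v_a)/2\ge1 .$$

Then $\mathbb Ev^2=1$ by (15), so $1-\mathbb Ev=\frac12\mathbb E(1-v)^2$. Using (14), then $E\ge1-t_a$, and finally $(1-\rho^2)(h_a^2-1)\ge0$, we get

$$\begin{aligned}
\|Z-Y\|^2&=\nu^2+E^2-2\langle N,Y-X\rangle\\
&\ge\rho^2\ell^2+\mathbb E\big[\tfrac12E^2(1-v)^2+v(1-t)^2\big]\\
&\ge\rho^2\ell^2+\tfrac12\mathbb E\big[(1+v^2)(1-\ell/v)^2\big]\\
&=\mathbb E\big[1-2\ell h+(\rho^2-1+2h^2)\ell^2\big]\\
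&\ge\mathbb E\big[1-2\ell h+(1+\rho^2)\ell^2h^2\big]\\
&\ge1-\frac1{1+\rho^2}=\gamma^2 .
\end{aligned}$$

This contradicts $Z\in\mathcal B$.

**Step 5: connectedness.** A *configuration* at $Z$ is a nearest point together with a sorted numbering. Its *value* is $\sum_a\nu_a^2/t_a^2$. By Steps 3 and 4, no configuration at a point of $\mathcal B$ has value $\rho^2$.

Let $\mathcal B_-$ be the set of points of $\mathcal B$ with a configuration of value at most $\rho^2$. Let $\mathcal B_+$ be the set of those with a configuration of value at least $\rho^2$. These two sets cover $\mathcal B$.

Both are closed in $\mathcal B$. Indeed, along a convergent sequence we may pass to a subsequence on which the numbering is constant and the nearest points converge. Their limit is a nearest point, and it lies in $\mathcal M_{\mathbf r}$ by Step 1. The quantities $P_a$, $t_a$ and $\varphi_a$ are continuous on $\mathcal M_{\mathbf r}$. So the limit is a configuration, and the values converge to its value.

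The two sets are disjoint. A point of $\mathcal B_-$ has a configuration of value below $\rho^2$. Since $t_a\le\tau_a$, condition (12) holds and the nearest point is unique. A second configuration of value above $\rho^2$ would therefore have the same $X$, $N$, $t_a$ and $\varphi_a$, and would differ only in its weights. Both (14) and (15) are linear in $\lambda$. A convex combination of the two weight vectors would then contradict Step 4.

Finally, $Y\in\mathcal B_-$ and $\mathcal B$ is connected. Thus $\mathcal B_-=\mathcal B$, and (12) holds at every point of the ball. □

## D Lower bounds

We use the following result of Federer (1959, Theorem 4.8(6)). Let $X$ belong to a closed set and let $N$ be a unit vector. Let $h_*$ be the supremum of the $h$ for which $X$ is the unique nearest point of $X+hN$. If $0<h_*<\infty$, then every neighborhood of $X+h_*N$ contains a point with more than one nearest point.

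In our setting, let $\xi$ be a unit tangent vector with $\mathrm{II}(\xi,\xi)=kN$, where $k>0$ and $\|N\|=1$. Then $h_*>0$ by (12). Also $h_*\le1/k$, because half the squared distance to $X+hN$ has second derivative $1-hk$ along $\xi$. In particular, $\operatorname{rch}(X)\le1/\kappa(X)$.

### D.1 Curvature at every point (Proof of Theorem 4.1(d))

By the last inequality, it suffices to bound $\kappa=\kappa(X)$. Choose $a$ with $\tau_a(X)=\tau(X)=\tau$, and write $q=q_a$. Let $u\in U_a$ be a corresponding unit left singular vector, let $z\perp U_a$ be a unit vector, and put $A=zu^T$. By (3), $\|A^\oplus X\|=\sqrt q\,\tau$.

Differentiating the chart $\Phi$ twice gives, for $G\in W$ and $B\in\mathcal A_a$,

$$\mathrm{II}(A^\oplus X,G)=(I-\pi_X)A^\oplus G,\qquad\mathrm{II}(A^\oplus X,B^\oplus X)=\sum_{s\ne t}A_sB_tX . \tag{16}$$

The sum runs over ordered pairs in $\mathcal C_a$, and it is normal by (2).

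*Case $q=1$.* The rows of $X_{[a]}$ span $r_a$ dimensions in the product of the core spaces of the other modes. That product has dimension $w/r_a>r_a$. Choose a unit vector $y$ in it orthogonal to the rows, and let $G=u\otimes y$. Then $A^\oplus G=z\otimes y$ is a unit normal vector. Hence $\kappa\tau\ge1$.

*Case $q\ge2$.* Let $G=u^{\otimes q}\otimes y\in W$ be a unit tensor, so that $\|A^\oplus G\|^2=q$. The tangent component of $A^\oplus G$ lies in $T_a$. Write it as $B^\oplus X$, with squared norm $\theta q$, where $0\le\theta\le1$. The first identity in (16) gives $\kappa\tau\ge\sqrt{1-\theta}$.

Next, let $\Omega=\frac12\sum_{s\ne t}A_sA_tG$, so that $\|\Omega\|^2=q(q-1)/2$. Since $A_s^TA_sG=G$,

$$\Big\langle\Omega,\sum_{s\ne t}A_sB_tX\Big\rangle=\sum_{s\ne t}\langle A_tG,B_tX\rangle=(q-1)\theta q .$$

The second identity in (16) now gives

$$\kappa\cdot\sqrt q\,\tau\cdot\sqrt{\theta q}\ge\frac{(q-1)\theta q}{\|\Omega\|}.$$

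Hence $\kappa\tau\ge\sqrt{2\theta(q-1)/q}\ge\sqrt\theta$. Since $\max(\theta,1-\theta)\ge1/2$, we conclude that $\kappa\tau\ge1/\sqrt2$. □

### D.2 Diagonal tensors (Proof of Proposition 6.1)

For $0<\lambda\le1$, let

$$X_\lambda=\lambda e_1^{\otimes d}+\sum_{j=2}^re_j^{\otimes d}.$$

Then $X_\lambda\in\mathcal M_{\mathbf r}$ and $\tau(X_\lambda)=\lambda$. Replacing $e_1$ by $e_1\cos\theta+e_{r+1}\sin\theta$ defines a curve in $\mathcal M_{\mathbf r}$. At $\theta=0$ its squared speed is $d\lambda^2$, and its acceleration is $\lambda(2\Omega-d\,e_1^{\otimes d})$. Here $\Omega$ is the sum of the $\binom d2$ basis tensors with $e_{r+1}$ in two modes and $e_1$ in the others.

In the formats considered, (2) shows that tangent vectors vanish on all entries with two indices equal to $r+1$. So $\Omega$ is normal, while $e_1^{\otimes d}\in W$ is tangent. The normal curvature of the curve is therefore

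$$\frac{2\lambda\|\Omega\|}{d\lambda^2}=\frac1{\rho_{d-1}\lambda}.$$

Taking $\lambda=1$ proves the curvature claim.

Now take $\lambda=1/(1+\rho_{d-1}^2)$. By Federer's result, there is $h_*\le\rho_{d-1}\lambda$ such that uniqueness fails in every neighborhood of $X_\lambda+h_*\Omega/\|\Omega\|$. The squared distance from this tensor to $X_1$ is at most

$$(1-\lambda)^2+\rho_{d-1}^2\lambda^2=\gamma_{d-1}^2 .$$

Hence $\operatorname{rch}(X_1)\le\gamma_{d-1}$. □
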